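# Sharp Gain Schedules and Impossibility Results for Constrained Optimal Flocking

Claude

*Autonomous unpublished manuscript*

This paper studies the limits of optimal flocking for second-order agents with private costs and private compact convex velocity sets. The velocities must enter their sets in finite time and converge to the constrained optimum, while the group stays connected and free of collisions. The sets are only assumed to intersect. First, in dimension at least two, we consider all time-invariant protocols with finite-dimensional memory that are given by closed, convex-valued differential inclusions with Borel dependence on the local sets. On some instance, each such protocol either has no bounded run that converges to the optimum or has a bounded run that stays at a wrong velocity. Then, for the signum law of Yang, Zhang, and Chen with monotone gain schedules, we determine exactly which schedules work, at large gain, for every instance with strongly convex total cost. The gradient gain must be nonintegrable, and the ratio of coupling gain to gradient gain must grow at least linearly. Finally, a construction in dimension six shows that no such schedule with bounded gains works for all strictly convex costs.

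## 1. Introduction

In distributed constrained optimization, a network minimizes a sum of private costs over an intersection of private convex sets. Nedić et al. [1] introduced a projected subgradient method for this problem. Qiu et al. [2] treated continuous-time agents with a common constraint set and a nonintegrable, vanishing gradient gain. Lin et al. [3] allowed different sets, assumed only that they intersect, and proved convergence with gains of order $t^{-1/2}$. Zeng et al. [4] gave a time-invariant primal-dual law with bounded states under Slater's condition, which asks that the interiors of the sets have a common point. Ryu et al. [5] analyzed two particular splitting methods on problems without saddle points. Attouch and Czarnecki [6] and Peypouquet et al. [7] studied flows with growing penalties under qualification and growth conditions.

Flocking [8] asks for more than consensus. When the decision variables are velocities, their disagreement must have a bounded integral, or the agents lose contact. Rahili et al. [9] combined unconstrained optimization with swarm tracking. Yang et al. [10] posed the flocking problem with private velocity sets and proposed a signum law with constant gains. They impose no constraint qualification, and they present the absence of a time-varying gain as an advantage over [2]. Their theorem assumes, however, that the graph stays connected for all time.

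We ask when connectivity can be proved instead of assumed, and obtain three results. Firstly, in dimension at least two, no time-invariant protocol in a broad class can have bounded convergent runs and avoid false steady velocities on all instances. In this sense Slater's condition in [4] cannot be removed by designing a better algorithm. Secondly, for strongly convex total costs, we characterize the monotone gain schedules under which the law of [10] achieves optimal flocking on all instances. With constant coupling gain, the only exponent $b\ge0$ for which the gradient gain $(1+t)^{-b}$ works is $b=1$. The gains needed do not depend on how the sets meet. Thirdly, with bounded gains this positive result does not extend to the strictly convex costs assumed in [10].

Several of our tools have antecedents. Comparing a trajectory with penalized minimizers is standard; see [7]. The category argument is related to the link between closed choice and piecewise continuity in computable analysis [11]. The sphere packings in the last construction follow the idea of the classical bad example for Kelley's method [12, Section 3.3]. Nested convex sets with nonsummable gaps appear in [13].

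Section 2 collects notation and standard facts, and Section 3 formulates the problem. Section 4 states and proves the three theorems. Section 5 works out an example, and Section 6 concludes.

## 2. Notations and Preliminaries

*Notations.* The Euclidean norm is $\|\cdot\|$ and the 1-norm is $\|\cdot\|_1$. We write $\partial$ for the convex subdifferential, $P_X$ for the projection onto a closed convex set $X$, and $a_+=\max\{a,0\}$. A set is *meager* if it is a countable union of nowhere dense sets, and *comeager* if its complement is meager. By Baire's theorem, comeager subsets of Euclidean space are dense and nonmeager.

**Lemma 1** (see [14, Theorems 21.6 and 8.41]).

*(1) Let $Z$ be a Polish space. The projection to $\mathbb R^2$ of a Borel subset of $\mathbb R^2\times Z$ differs from an open set by a meager set.*

*(2) Let $P\subset\mathbb R^2$ be comeager. For a comeager set of values of either coordinate, the corresponding section of $P$ is comeager in $\mathbb R$.*

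**Lemma 2** (see [12]). *Let $F$ be $\mu$-strongly convex, and let $z$ minimize $F$ on a convex set $X$. Then $F(v)\ge F(z)+\frac\mu2\|v-z\|^2$ for all $v\in X$.*

## 3. Problem Formulation

There are $N\ge2$ agents in $\mathbb R^n$, with dynamics

$$\dot x_i=v_i,\qquad \dot v_i=u_i. \tag{1}$$

Agents $i$ and $j$ are neighbors when $\|x_i-x_j\|<R$, and $N_i$ is the set of neighbors of $i$. Agent $i$ knows a cost $f_i$ and a set $\Omega_i$. The optimal velocity is

$$v^*=\arg\min_{v\in\Omega}f(v),\qquad f=\sum_i f_i,\qquad \Omega=\bigcap_i\Omega_i. \tag{2}$$

*Assumption 3.* Each $f_i:\mathbb R^n\to\mathbb R$ is differentiable and strictly convex. Each $\Omega_i$ is compact and convex, and $\Omega\ne\emptyset$.

In [10] it is also required that $\nabla f_i(v)-\sigma v$ be bounded for some $\sigma\ge0$. Our positive results do not need this, and the costs we construct satisfy it.

An initial state is *admissible* if its graph is connected and its positions are distinct.

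*Definition 4.* A solution achieves *optimal flocking* if the following hold.

- **(F1)** $v_i(t)\in\Omega_i$ for all $i$ and all sufficiently large $t$.
- **(F2)** $v_i(t)\to v^*$ for all $i$.
- **(F3)** There is $\delta>0$ such that, at all times, all distances are at least $\delta$ and the pairs at distance at most $R-\delta$ form a connected graph.

Let $V_{ij}=V_{ji}$ be a nonnegative $C^1$ function of $x_i-x_j$ that depends only on the distance and is constant at distances at least $R$. Let $Q$ bound all $\|\nabla_{x_i}V_{ij}\|$. This covers the potentials of [10, Definition 4]. We study the law

$$u_i=-\sum_{j\in N_i}\nabla_{x_i}V_{ij}-\alpha m(t)\sum_{j\in N_i}\operatorname{sgn}(v_i-v_j)-\gamma(t)\nabla f_i(v_i)-\beta m(t)\frac{v_i-P_{\Omega_i}(v_i)}{\|v_i-P_{\Omega_i}(v_i)\|}, \tag{3}$$

where $\alpha,\beta>0$. The pair $(m,\gamma)$ is a *schedule*. This means that $m\ge1$ is nondecreasing and locally absolutely continuous, $\gamma\ge0$ is continuous, and

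$$\varepsilon(t)=\gamma(t)/m(t)$$

is nonincreasing. The law of [10] is the case $m=\gamma=1$.

Put $d_i(v)=\operatorname{dist}(v,\Omega_i)$. A *solution* of (1) and (3) is a locally absolutely continuous trajectory with $\dot x_i=v_i$ and, almost everywhere,

$$\dot v_i=-\sum_{j\ne i}a_{ij}\big(\nabla_{x_i}V_{ij}+\alpha m\,s_{ij}\big)-\gamma\nabla f_i(v_i)-\beta m\,\nu_i. \tag{4}$$

Here $s_{ij}=-s_{ji}\in\partial\|\cdot\|_1(v_i-v_j)$ and $\nu_i\in\partial d_i(v_i)$. The weight $a_{ij}=a_{ji}\in[0,1]$ equals $1$ at distances below $R$ and $0$ at distances above $R$. All Filippov solutions are included. The inclusion (4) is upper semicontinuous with compact convex values, so local solutions exist [15]. Lemma 11 shows that they extend to all times.

*Definition 5.* A schedule is *universal* for a class of costs if the following holds for all $N$ and $n$, all instances of Assumption 3 with costs in that class, all potentials, and all admissible initial states. For every sufficiently large $\alpha$, with $\beta=2N\sqrt n\,\alpha$, every solution achieves optimal flocking.

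The first theorem concerns a much wider family of controllers. Fix $N$, $n$, and the costs.

*Definition 6.* An *autonomous protocol* has a state $\xi$ in an open set $\Xi\subset\mathbb R^{d}$ and a vector of signals $\zeta\in\mathbb R^{d'}$. The state consists of the relative positions, the velocities, and any finite number of memory variables. Agent $i$ imposes a relation

$$(\xi,\zeta,\dot\xi)\in\Gamma_i(\Omega_i)\subset Z:=\Xi\times\mathbb R^{d'}\times\mathbb R^{d}. \tag{5}$$

Each $\Gamma_i(\Omega_i)$ is closed in $Z$, and its sections at fixed $\xi$ are convex. The graph of $\Omega_i\mapsto\Gamma_i(\Omega_i)$ is a Borel set, where compact convex sets carry the Hausdorff metric.

A *bounded run* is a locally absolutely continuous $\xi$ and a measurable $\zeta$ on $[0,\infty)$ such that, almost everywhere, $(\xi,\zeta,\dot\xi)$ satisfies all the relations (5) and lies in one compact subset of $Z$. This compact set may depend on the instance and on the run.

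*Remark 7.* Law (3) with constant gains is an autonomous protocol, with the edge forces as signals. The definition also allows adaptive gains, integral action, and primal-dual laws written with normal cones. Barrier potentials are allowed by deleting their singularities from $\Xi$. Each agent may see the entire state and use its own set in any Borel manner. Only the other agents' sets are hidden from it.

## 4. Main Theorems and Convergence Analysis

We state the three results first.

**Theorem 8.** *Let $N\ge2$ and $n\ge2$, and fix any costs as in Assumption 3. For every autonomous protocol, there are compact convex sets $\Omega_i$ in the ball of radius $7\sqrt n$, with nonempty interiors and $\Omega\neq\emptyset$, for which one of the following holds.*

*(i) No bounded run satisfies $v_i(t)\to v^*$ for all $i$.*

*(ii) Some bounded run has $v_1(t)=\dots=v_N(t)=\bar v$ for all $t$, where $\bar v\ne v^*$ is constant.*

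**Theorem 9.** *A schedule is universal for costs with strongly convex sum if and only if*

$$\int_0^\infty\gamma(t)\,dt=\infty\qquad\text{and}\qquad\sup_{t\ge0}\frac{t\,\gamma(t)}{m(t)}<\infty. \tag{6}$$

*Moreover, the following hold.*

*(a) Let $f$ be $\mu$-strongly convex, $\int_0^\infty\gamma=\infty$, and $\varepsilon(t)\le c/(1+t)$. Suppose that the sets and the initial velocities lie in the ball of radius $s>0$, and that $\|\nabla f_i\|\le G$ on the ball of radius $4s$. Let $\alpha\ge4(Q+cNG)$ and $\beta=2N\sqrt n\,\alpha$. Then (F1) holds from time $6s/\beta$ on. If the graph is connected on $[0,T)$, then*

$$\int_0^T\max_{i,j}\|v_i-v_j\|\,dt\le\frac{C}{\alpha},\qquad C=C(N,n,s,G,\mu,c). \tag{7}$$

*Suppose also that the initial state is admissible, with all distances at least $2\delta>0$ and all links of length at most $R-2\delta$. If $\alpha\ge C/\delta$, then optimal flocking holds.*

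*(b) Let $\sup_t t\varepsilon(t)=\infty$, $N=n=2$, and $f_1(v)=f_2(v)=\frac12\|v-(2,0)\|^2$. There are sets satisfying Assumption 3, depending only on the schedule, such that for all $\alpha,\beta>0$ every solution with (F1) has $\|x_1-x_2\|\to\infty$.*

*(c) In the setting of (b), fix the potential, $\beta>0$, and $T_0\ge0$. There are two trapezoids in $[-1,1]^2$ whose interiors meet, such that for all $\alpha>0$ every solution with $v_i(t)\in\Omega_i$ for $t\ge T_0$ is disconnected at some time.*

**Theorem 10.** *Let $N=2$ and $n=6$. There is a smooth, strictly convex cost $f_1=f_2$ with bounded gradient that has the following property. For every schedule with $m$ bounded, $\gamma\to0$, and $\int_0^\infty\gamma=\infty$, there are sets satisfying Assumption 3 such that, for all $\alpha>Q$ and $\beta>0$, no solution with (F1) stays connected. Consequently, no schedule with bounded $m$ is universal for strictly convex costs.*

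### 4.1. Time-Invariant Protocols

We slide a square around a convex body whose edge directions are dense. The optimal velocity then jumps at a dense set of angles, and no compact set of runs can accommodate these jumps.

*Proof of Theorem 8.* Put $e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp(\theta)=(-\sin\theta,\cos\theta)$. For $(\theta,b)\in\mathbb R^2$, define the square

$$S(\theta,b)=\{v\in\mathbb R^2:\ b\le e(\theta)^Tv\le b+4,\ |e^\perp(\theta)^Tv|\le2\}.$$

Write $\Gamma(\theta,b)=\Gamma_2\big(S(\theta,b)\times[-1,1]^{n-2}\big)$.

First, we find a large set of squares on which agent 2's relation has closed graph. Let $(O_l)$ be a countable base of $Z$, and let

$$A_l=\{(\theta,b):\Gamma(\theta,b)\cap O_l\ne\emptyset\}.$$

By Lemma 1(1), $A_l$ differs from an open set $U_l$ by a meager set. Remove all these meager sets and the boundaries of all $U_l$ from $\mathbb R^2$. This leaves a comeager set $P$ in which every $A_l\cap P$ is relatively closed. Hence, for $\pi_k,\pi\in P$ and $\omega\in Z$,

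$$\pi_k\to\pi,\quad \omega_k\in\Gamma(\pi_k),\quad\omega_k\to\omega\quad\Longrightarrow\quad\omega\in\Gamma(\pi). \tag{8}$$

Indeed, every $O_l$ containing $\omega$ meets $\Gamma(\pi_k)$ for large $k$. It therefore meets the closed set $\Gamma(\pi)$.

Second, we construct the set of agent 1. By Lemma 1(2), there is a dense sequence $(\theta_l)_{l\ge1}$ in $\mathbb R$ such that each section $\{b:(\theta_l,b)\in P\}$ is comeager. Form the Minkowski sum of segments

$$K=\sum_{l\ge1}2^{-l}\,[-e^\perp(\theta_l),\,e^\perp(\theta_l)].$$

This is a compact convex subset of the unit disk, and its support function $b_K(\theta)=\max_{v\in K}e(\theta)^Tv$ is continuous. Thus $(\theta,r)\mapsto(\theta,b_K(\theta)+r)$ is a homeomorphism of $\mathbb R^2$. By Lemma 1(2) and the choice of the $\theta_l$, we can fix $r\in(0,1)$ such that

$$\Theta=\{\theta:(\theta,b_K(\theta)+r)\in P\}$$

is comeager and contains every $\theta_l$.

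Let $K_r$ be the closed $r$-neighborhood of $K$. Define *instance $\theta$* by

$$\Omega_1=K_r\times[-1,1]^{n-2},\qquad\Omega_2=S(\theta,b_K(\theta)+r)\times[-1,1]^{n-2},$$

and $\Omega_i=[-2,2]^n$ for $i\ge3$. Its feasible set is $F(\theta)\times[-1,1]^{n-2}$, where $F(\theta)$ is the face of $K_r$ on which $e(\theta)^Tv$ is maximal. Each $F(\theta_l)$ is a segment of positive length, since $K_r$ has a segment orthogonal to $e(\theta_l)$ as a summand. Let $v^*(\theta)$ be the optimum of instance $\theta$.

Third, suppose that (i) fails for every $\theta\in\Theta$. Choose increasing compact sets $\Xi_M\subset\Xi$ whose interiors cover $\Xi$. Let $\Theta_M$ consist of those $\theta\in\Theta$ that have a run with all velocities converging to $v^*(\theta)$, with $\xi\in\Xi_M$, and with $\|(\zeta,\dot\xi)\|\le M$ almost everywhere. These sets cover the nonmeager set $\Theta$, so some $\Theta_M$ is dense in an open interval. Fix $\theta_l$ in that interval.

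Take $\theta^k\in\Theta_M$ decreasing strictly to $\theta_l$. After passing to a subsequence, $v^*(\theta^k)\to v^+$, and the planar part of $v^+$ lies in $F(\theta_l)$. Put $\tau=\theta^k-\theta_l$. For $a\in F(\theta^k)$ and $a'\in F(\theta_l)$,

$$0\le e(\theta^k)^T(a-a')=\cos\tau\;e(\theta_l)^T(a-a')+\sin\tau\;e^\perp(\theta_l)^T(a-a').$$

For small $\tau>0$ the first term is nonpositive, so $e^\perp(\theta_l)^T(a-a')\ge0$. The planar part of $v^+$ is therefore the endpoint of $F(\theta_l)$ that maximizes $e^\perp(\theta_l)^Tv$. A sequence in $\Theta_M$ increasing to $\theta_l$ likewise gives a limit $v^-$ over the other endpoint. Since $v^+\ne v^-$, one of the two sequences satisfies $v^*(\theta^k)\to\bar v\ne v^*(\theta_l)$. We keep that sequence.

The protocol is time invariant. We may therefore shift the corresponding runs $(\xi^k,\zeta^k)$ so that their velocities stay within $1/k$ of $v^*(\theta^k)$ for all $t\ge0$. Along a subsequence, $\xi^k\to\xi$ locally uniformly and $(\zeta^k,\dot\xi^k)\to(\zeta,\dot\xi)$ weakly in $L^2$ on bounded intervals. The limit obeys the same bounds, and all its velocities equal $\bar v$.

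It remains to verify (5) for instance $\theta_l$. For almost every $t$, the sequence $(\zeta^k,\dot\xi^k)(t)$ is bounded. By (8) and the closedness of the other relations, all its limit points lie in the section of $\bigcap_i\Gamma_i(\Omega_i)$ at $\xi(t)$. This section is closed and convex. By Mazur's lemma, for almost every $t$ the point $(\zeta,\dot\xi)(t)$ lies in the closed convex hull of every tail of the sequence. It therefore lies in the section, and (ii) holds. ∎

### 4.2. The Exact Condition on the Schedule

For a fixed $z\in\mathbb R^n$, put

$$E_z=\frac12\sum_i\|v_i-z\|^2,\qquad U=\sum_{i<j}V_{ij},\qquad D=\max_{i,j}\|v_i-v_j\|,\qquad\rho(z)=\sum_id_i(z),$$

$$W_z=\varepsilon\sum_i\big(f_i(z)-f_i(v_i)\big)+\beta\Big(\rho(z)-\sum_id_i(v_i)\Big).$$

**Lemma 11.** *Every solution extends to $[0,\infty)$ and satisfies, almost everywhere,*

$$(\dot E_z+\dot U)/m\le W_z. \tag{9}$$

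*If $\alpha\ge Q$, then at almost every time at which the graph is connected,*

$$\dot E_z/m\le-(\alpha-Q)D+W_z. \tag{10}$$

*Proof.* Multiply (4) by $v_i-z$, sum over $i$, and apply the subgradient inequalities for $f_i$ and $d_i$. This gives

$$\dot E_z\le-\sum_{i<j}a_{ij}\big[(\nabla_{x_i}V_{ij})^T(v_i-v_j)+\alpha m\|v_i-v_j\|_1\big]+mW_z.$$

The potential terms sum to $-\dot U$, because $\nabla V_{ij}=0$ whenever $a_{ij}\ne1$. This proves (9). Each bracket is at least $m(\alpha-Q)\|v_i-v_j\|$. Summing along a path between two agents that attain $D$ proves (10). Finally, (9) with $z=v^*$ bounds $\dot E_z+\dot U$ by a constant times $\gamma\sqrt{E_z}$, which excludes blow-up. ∎

*Proof of Theorem 9(a).* The proof has three steps: feasibility, cohesion, and optimality. Let $B$ be the closed ball of radius $4s$.

First, while $v_i\in B$, the terms of (4) other than the last have total norm at most

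$$m\big[(N-1)(Q+\sqrt n\,\alpha)+cG\big]\le\tfrac58\beta m.$$

Outside $\Omega_i$, the vector $\nu_i$ is the gradient of $d_i$ and has norm one. So $d_i(v_i)$ decreases at rate at least $3\beta/8$ whenever it is positive. Initially it is at most $2s$. Hence $\|v_i\|\le3s$ for all time, and $v_i\in\Omega_i$ for $t\ge6s/\beta$.

Second, suppose that the graph is connected on $[0,T)$. We have

$$\sum_if_i(v_i)\ge f(v_1)-NGD,\qquad\sum_id_i(v_i)\ge\rho(v_1)-ND.$$

Set $\kappa=\alpha/(4N)\le\beta$. Since $Q+\varepsilon NG\le\alpha/4$, inequality (10) gives

$$\frac{\dot E_z}{m}\le-\frac\alpha2D-\kappa\rho(v_1)+\varepsilon\big(f(z)-f(v_1)\big)+\beta\rho(z). \tag{11}$$

We apply (11) with a sequence of penalized minimizers in place of $z$. Let

$$\lambda=\frac{\mu}{3N},\qquad L=\frac{\ln4}{\lambda},\qquad k(t)=\frac{\kappa(1+t)}{c}.$$

Choose $0=t_0<t_1<\cdots\to\infty$ with $\int_{t_j}^{t_{j+1}}\gamma=L$, and put $k_j=k(t_j)$. Let $z_j$ minimize $f+k_j\rho$ on $B$, with minimum value $\varphi_j$. These values are nondecreasing and lie between $\min_Bf$ and $f(v^*)$. Thus $\Delta_j=\varphi_{j+1}-\varphi_j$ satisfies

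$$\Delta_j\ge0,\qquad\sum_j\Delta_j\le8sNG. \tag{12}$$

Lemma 2, applied to $f+k_j\rho$ at the point $z_{j+1}$, gives

$$\frac\mu2\|z_{j+1}-z_j\|^2+(k_{j+1}-k_j)\rho(z_{j+1})\le\Delta_j. \tag{13}$$

On $[t_j,t_{j+1})$, use (11) with $z=z_{j+1}$. On this interval $\varepsilon k_j\le\kappa$. Since $f(z_{j+1})\le\varphi_{j+1}$, Lemma 2 yields

$$\frac{\dot E_{z_{j+1}}}{m}\le-\frac\alpha2D+\varepsilon\Big(\Delta_j-\frac\mu2\|v_1-z_j\|^2\Big)+\beta\rho(z_{j+1}). \tag{14}$$

Strong convexity along a diameter of $B$ gives $8s\mu\le2NG$. As $D\le6s$, it follows that $\mu D^2/2\le NGD$. By the triangle inequality and (13),

$$\lambda E_{z_{j+1}}\le\frac\mu2\big(D^2+\|v_1-z_j\|^2+\|z_j-z_{j+1}\|^2\big)\le NGD+\frac\mu2\|v_1-z_j\|^2+\Delta_j.$$

Define $H=E_{z_{j+1}}/m$ on $[t_j,t_{j+1})$. Insert the last bound in (14), and use $\dot m\ge0$, $\varepsilon NG\le\alpha/4$, and $\varepsilon\le\gamma$. We obtain

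$$\dot H\le-\frac\alpha4D-\lambda\gamma H+2\gamma\Delta_j+\beta\rho(z_{j+1}). \tag{15}$$

The linear growth of $k$ enters here. Because $t_{j+1}-t_j=(c/\kappa)(k_{j+1}-k_j)$, inequality (13) bounds the integral of the last two terms over $[t_j,t_{j+1})$ by $A\Delta_j$, where

$$A=2L+\beta c/\kappa=2L+8cN^2\sqrt n.$$

Write $H_j=H(t_j)$. If $t_{j+1}<T$, Gronwall's inequality bounds the left limit of $H$ at $t_{j+1}$ by $H_j/4+A\Delta_j$. Also, $E_{z'}\le2E_z+N\|z-z'\|^2$ for all $z,z'$. Using (13) again, we get

$$H_{j+1}\le\frac12H_j+2A\Delta_j+\frac{2N}\mu\Delta_{j+1}.$$

Consequently,

$$\sum_{j:\,t_j<T}H_j\le2H_0+\Big(4A+\frac{4N}\mu\Big)\sum_j\Delta_j,\qquad 2H_0\le25Ns^2.$$

Integrate (15) over each interval, truncated at $T$, and sum. By (12),

$$\frac\alpha4\int_0^TD\,dt\le\sum_{j:\,t_j<T}(H_j+A\Delta_j)\le25Ns^2+8sNG\Big(5A+\frac{4N}\mu\Big).$$

This proves (7). If $\alpha\ge C/\delta$, no relative position changes by more than $\delta$ up to the first time of disconnection. All initial links would still be present at that time, so there is no such time. Hence (F3) holds.

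Third, take $z=v^*$ in (11). Since $\kappa m\ge\gamma k(t)$ and $\alpha/2\ge\kappa$,

$$\dot E_{v^*}\le-\gamma\big[k(t)\big(D+\rho(v_1)\big)+f(v_1)-f(v^*)\big]. \tag{16}$$

Fix $\eta>0$. For all large $t$, the bracket exceeds a fixed positive constant on the compact set $\{(v_i)\in B^N:E_{v^*}\ge\eta\}$. Otherwise, since $k(t)\to\infty$, this set would contain a limit point with $D=\rho(v_1)=0$ and $f(v_1)\le f(v^*)$. That would contradict the uniqueness of $v^*$. As $\int_0^\infty\gamma=\infty$, the function $E_{v^*}$ eventually enters $[0,\eta]$ and remains there. This proves (F2). ∎

*Proof of Theorem 9(b), (c), and the equivalence.* Suppose that $t\varepsilon(t)$ is unbounded. For $j\ge1$, let $T_j$ be the first time at which $t\varepsilon(t)=16^j$. Then $T_j\to\infty$, and $\varepsilon_j=\varepsilon(T_j)$ is positive and nonincreasing in $j$. On $I_j=[T_j/2,T_j]$ we have

$$\varepsilon_j\le\varepsilon(t)\le2\varepsilon_j. \tag{17}$$

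Write $v_i=(p_i,q_i)$. For a continuous, convex, nondecreasing function $h:[0,1]\to(-1,1)$, set

$$\Omega_1=\{(p,q):0\le p\le1,\ h(p)\le q\le1\},\qquad\Omega_2=\{(p,-q):(p,q)\in\Omega_1\}.$$

Let $X$ be the second coordinate of $x_1-x_2$. While the velocities are feasible,

$$\dot X=q_1-q_2\ge h(p_1)+h(p_2). \tag{18}$$

Assume that they are feasible on $I_j$. Take $z=(r,0)$ with $0<r\le1$ and $h(r)\ge0$. Then

$$\rho(z)\le2h(r),\qquad f_i(z)-f_i(v_i)\le2p_i-\tfrac32r,\qquad E_z+U\le C_0:=2+\max V_{12}.$$

By (9) and $\dot m\ge0$, the derivative of the nonnegative function $(E_z+U)/m$ is at most $W_z$. Integration gives

$$0\le C_0+\int_{I_j}\varepsilon\,(2p_1+2p_2-3r)\,dt+\beta h(r)T_j.$$

Let $\bar p_j$ be the average of $(p_1+p_2)/2$ over $I_j$. Using (17), $p_i\ge0$, and $\varepsilon_jT_j=16^j$, we find

$$\bar p_j\ge\frac{3r}8-\frac{C_0}{4\cdot16^j}-\frac{\beta h(r)}{4\varepsilon_j}. \tag{19}$$

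By (18) and Jensen's inequality,

$$X(T_j)-X(T_j/2)\ge T_j\,h(\bar p_j). \tag{20}$$

For (b), choose

$$h(p)=\sum_{l\ge l_0}2^{-l}\varepsilon_l\,\big(p-4^{-l-1}\big)_+,$$

with $l_0$ so large that $h<1$. Then $\Omega=\{0\}$. Take $r=4^{-j}$ with $j\ge l_0$. The terms with $l<j$ vanish at $r$, so $h(r)\le2^{1-j}\varepsilon_jr$. For any solution with (F1), inequality (19) gives $\bar p_j\ge r/3$ for all large $j$. Keeping only the term $l=j$ in (20), we obtain

$$X(T_j)-X(T_j/2)\ge T_j\,2^{-j}\varepsilon_j\frac r{12}=\frac{2^j}{12}.$$

By (18), $X$ is eventually nondecreasing. Hence $X\to\infty$.

For (c), choose $h(p)=2^{-j}\varepsilon_j(p-\frac14)$ and $r=1$, with one large $j$. The sets are trapezoids, and $(1/8,0)$ is interior to both. If $j$ is large enough in terms of the schedule, $\beta$, $C_0$, $T_0$, and $R$, then $T_j/2\ge T_0$ and (19) gives $\bar p_j\ge1/3$. The increment in (20) is then at least $8^j/12>2R$. The agents cannot be neighbors at both ends of $I_j$.

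Finally, suppose that $\int_0^\infty\gamma<\infty$. Take $N=2$, $f_i(v)=\frac12\|v\|^2$, and both sets equal to the ball of radius $2$. Let $e$ be a unit vector. For $\alpha\ge Q$, the velocities

$$v_1(t)=v_2(t)=\exp\Big(-\int_0^t\gamma\Big)\,e$$

solve (4), since $s_{12}$ can cancel the potential force. They do not converge to $v^*=0$. Together with (a) and (b), this proves the equivalence. ∎

### 4.3. Strictly Convex Costs

Strong convexity made the squared steps in (13) summable. We now construct a strictly convex cost whose minimizers over nested sets have nonsummable squared steps. For $w=(p,y)\in\mathbb R\times\mathbb R^4$, let

$$g(w)=\sqrt{1+(p-2)^2}+\big(1+\|y\|^{12}\big)^{1/12}.$$

This function is smooth, strictly convex, and 2-Lipschitz. Let $\mathcal W$ be the closed ball of radius $2$ in $\mathbb R^5$.

**Lemma 12.** *There are compact convex sets $\mathcal W\supset C_1\supset C_2\supset\cdots$, all containing $0$, such that the minimizers $w^j$ of $g$ on $C_j$ satisfy*

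$$\delta_j:=\operatorname{dist}(w^j,C_{j+1})>0,\qquad\sum_j\delta_j^2=\infty.$$

*Proof.* For each integer $k\ge k_0\ge1$, consider the $2^{4k-1}$ radii in $(2^{-k-1},2^{-k}]$ that are multiples of $2^{-5k}$. On each sphere in $\mathbb R^4$ with one of these radii, choose a maximal $2^{-3k}$-separated set. The spheres are three-dimensional, so each set has size between two constant multiples of $2^{6k}$. Level $k$ therefore has a number of points between two constant multiples of $2^{10k}$.

List all the points as $y_1,y_2,\dots$ in order of nonincreasing norm. If $y_j$ belongs to level $k$ and $l>j$, then

$$\frac{y_j^T(y_j-y_l)}{\|y_j\|}\ge2^{-5k-1}. \tag{21}$$

Indeed, on the same sphere the left side equals $\|y_j-y_l\|^2/(2\|y_j\|)$. On different spheres it is at least $\|y_j\|-\|y_l\|\ge2^{-5k}$.

Put $p^j=3\sum_{l\ge j}\|y_l\|^{12}$. Level $k$ contributes $O(2^{-2k})$ to this sum, so we can choose $k_0$ with $p^1\le1$. Let $w^j=(p^j,y_j)$, and let $C_j$ be the closed convex hull of $\{w^l:l\ge j\}$. Since $w^j\to0$, each $C_j$ contains $0$. By (21), $\delta_j\ge2^{-5k-1}$ at level $k$. Each level thus contributes at least a fixed positive amount to $\sum_j\delta_j^2$.

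For $p\le1$ we have $\partial_pg\le-1/\sqrt2$, and always $\|\nabla_yg\|\le\|y\|^{11}$. Hence, for $l>j$,

$$\nabla g(w^j)^T(w^l-w^j)\ge\Big(\frac3{\sqrt2}-2\Big)\|y_j\|^{12}\ge0.$$

So $w^j$ is the unique minimizer of $g$ on $C_j$. ∎

*Proof of Theorem 10.* Write $v_i=(w_i,q_i)\in\mathbb R^5\times\mathbb R$, and take

$$f_1(w,q)=f_2(w,q)=g(w)+\sqrt{1+q^2}-1.$$

First, we construct the sets. Let $z_j=(w^j,0)$. On the compact set $(\mathcal W\times[-1,1])^2$, define

$$\Phi_j=\sum_{i=1}^2\big[\,|q_i|+3\operatorname{dist}(w_i,C_j)+g(w_i)-g(w^j)\big].$$

Since $g$ is 2-Lipschitz, $\Phi_j\ge0$, with equality only at $v_1=v_2=z_j$. Hence there is $c_j>0$ such that $\Phi_j\ge c_j$ wherever $E_{z_j}\ge\delta_j^2/32$.

Set $\eta_1=1/8$ and $\delta_0=1$. Given $\eta_j$, choose times $T_j>S_j\ge j$ such that

$$\gamma(t)\le\frac{\eta_j}{j}\quad(t\ge S_j),\qquad c_j\int_{S_j}^{T_j}\gamma\,dt\ge j. \tag{22}$$

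Then put $\eta_{j+1}=\min\{\eta_j\delta_{j-1}/4,\ 1/T_j\}$. Since $\delta_j\le2$, we have $\eta_{j+1}\le\eta_j/2$. Define

$$h(w)=\sum_{l\ge1}\eta_l\operatorname{dist}(w,C_l),\qquad\Omega_1=\{(w,q):w\in\mathcal W,\ h(w)\le q\le1\},$$

and let $\Omega_2$ be the reflection of $\Omega_1$ in $q=0$. On $\mathcal W$ we have $0\le h\le1/2$. Both sets are compact and convex, and both contain $0$. Moreover,

$$\rho(z_j)\le2h(w^j)\le2(\eta_{j+1}\delta_j+4\eta_{j+2})\le4\eta_{j+1}\delta_j. \tag{23}$$

Second, suppose that a solution satisfies (F1) and stays connected. We show that its velocities come close to $z_j$ for every large $j$. Put $a=\alpha-Q>0$ and $b=\beta\sup m$. Take $j\ge6/a$ so large that the velocities are feasible from time $S_j$ on. For $t\ge S_j$ we have $q_1\ge h(w_1)$ and $-q_2\ge h(w_2)$. By (22),

$$aD\ge a\big(|q_1|+|q_2|\big)\ge\frac a2\sum_i\big[|q_i|+\eta_j\operatorname{dist}(w_i,C_j)\big]\ge\gamma\sum_i\big[|q_i|+3\operatorname{dist}(w_i,C_j)\big].$$

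Combining this with (10) and (23) gives

$$\dot E_{z_j}\le-\gamma\Phi_j+4b\eta_{j+1}\delta_j\qquad(t\ge S_j). \tag{24}$$

For feasible velocities, $E_{z_j}\le17$. If $E_{z_j}\ge\delta_j^2/32$ throughout $[S_j,T_j]$, then (22) and (24) would give $0\le17-j+8b$. So for every large $j$ there is a time $t_j\in[S_j,T_j]$ with $E_{z_j}(t_j)<\delta_j^2/32$.

Third, we show that leaving $z_j$ moves the agents apart. By (24), $E_{z_j}\le\delta_j^2/8$ on the interval $J_j$ that starts at $t_j$ and has length $\delta_j/(64b\eta_{j+1})$. On this interval $\|w_i-w^j\|\le\delta_j/2$, and hence $\operatorname{dist}(w_i,C_{j+1})\ge\delta_j/2$. Therefore

$$\int_{J_j}\eta_{j+1}\sum_i\operatorname{dist}(w_i,C_{j+1})\,dt\ge\frac{\delta_j^2}{64b}. \tag{25}$$

Once the velocities are feasible, the last coordinate $X$ of $x_1-x_2$ satisfies

$$\dot X\ge\sum_{l\ge1}\eta_l\sum_i\operatorname{dist}(w_i,C_l).$$

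Different values of $j$ in (25) concern different nonnegative terms of this series, so the lower bounds add. By Lemma 12, $X\to\infty$, which contradicts connectivity.

For the last assertion, let $m$ be bounded. If $\gamma$ does not tend to zero, then the monotone function $\varepsilon$ has a positive limit, and (6) fails. If $\int_0^\infty\gamma<\infty$, then (6) also fails. In both cases the counterexamples of Theorem 9 apply. ∎

*Remark 13.* Consider an autonomous protocol without memory, defined on the admissible states, whose inputs and signals are locally bounded in the state. By (F2) and (F3), any solution that achieves optimal flocking is a bounded run. Theorem 8 therefore shows that, for $n\ge2$, every such protocol fails on some instance from some admissible state.

With memory, alternative (ii) cannot be deleted. The equation $\dot\gamma=-\gamma^2$ with $\gamma(0)=1$ generates the successful gain $1/(1+t)$ from a bounded state. Started at $\gamma=0$, the same protocol can stay at any common feasible velocity.

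*Remark 14.* The restriction $n\ge2$ in Theorem 8 is needed. For intervals, $\operatorname{dist}(v,\Omega)\le\rho(v)$. Take $m=\gamma=1$, with $\alpha\ge4(Q+NG)$ so large that $\kappa\ge2NG$, and $\beta=2N\alpha$. The feasibility step and (11) remain valid. The function $f+\kappa\rho-f(v^*)$ is then positive on $B\setminus\{v^*\}$. So (11) with $z=v^*$ gives $\int D=O(1/\alpha)$ and optimal flocking for large constant gains.

*Remark 15.* The boundedness of $m$ in Theorem 10 is also needed. Suppose that $\int_0^\infty\gamma=\infty$ and $\int_0^\infty\varepsilon<\infty$. Monotonicity gives $\varepsilon\le c/(1+t)$ for some $c$. While the graph is connected, (11) with $z=v^*$ yields

$$\frac\alpha2\int_0^TD\,dt\le E_{v^*}(0)+8sNG\int_0^\infty\varepsilon\,dt.$$

This replaces (7). The rest of the proof of Theorem 9(a) does not use strong convexity. Such schedules are therefore universal for all costs in Assumption 3.

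## 5. Example

Consider the schedules $m(t)=(1+t)^a$ and $\gamma(t)=(1+t)^{-b}$, with $a,b\ge0$. By Theorem 9, such a schedule is universal for strongly convex total costs exactly when

$$b\le1\le a+b.$$

The table lists several cases. Its last column also uses Theorem 10 and Remark 15.

| $m(t)$ | $\gamma(t)$ | Universal for strongly convex sums | Universal for strictly convex costs |
|---|---|---|---|
| $1$ | $1$ (the law of [10]) | no | no |
| $1$ | $(1+t)^{-b}$, $0<b<1$ | no | no |
| $1$ | $(1+t)^{-1}$ | yes | no |
| $1$ | $(1+t)^{-b}$, $b>1$ | no | no |
| $(1+t)^a$, $0<a<1$ | $1$ | no | no |
| $1+t$ | $1$ | yes | not decided here |
| $(1+t)^a$, $a>1$ | $1$ | yes | yes |

In particular, the familiar conditions $\int\gamma=\infty$ and $\int\gamma^2<\infty$ do not keep a flock together under (3) with $m=1$.

The eight-agent simulation of [10] has five quadratic costs with identity Hessian and three convex quartic costs, so its total cost is 5-strongly convex. With $m=1$, $\gamma=1/(1+t)$, and the gains of Theorem 9(a), it achieves optimal flocking with bounded inputs. The same gains continue to work if its squares are replaced by any compact convex sets in the same ball that have a common point.

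## 6. Conclusion

We examined how far optimal flocking can be guaranteed when the private velocity sets are only known to intersect. In dimension at least two, every autonomous protocol in the sense of Definition 6 has an instance with no bounded run converging to the optimum or with a false steady velocity. For law (3) and strongly convex total costs, the universal schedules are exactly those satisfying (6). For strictly convex costs, no schedule with bounded gains is universal, whereas $\int\gamma=\infty$ and $\int\gamma/m<\infty$ together suffice.

The positive results use a common clock. They keep the formation near its initial shape and do not steer it to a prescribed spacing. The exact condition on the schedule for strictly convex costs remains open, as does the least dimension in which Theorem 10 holds.
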